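# ADAPTIVE ESTIMATION IN THE PARTLY LINEAR MODEL WITH IID COVARIATES AND AN UNKNOWN STATIONARY ERGODIC ERROR PROCESS

Claude

*Autonomous unpublished manuscript*

> Consider the model $y_i=x_i'\beta+g(t_i)+\varepsilon_i$, where the covariates are bounded, iid and independent of the errors, $t_i\in[0,1]^d$, and $E\operatorname{Cov}(X\mid T)$ is nonsingular. Suppose that the Hölder exponents of $g$ (positive) and of $E(X\mid T=t)$ (possibly zero) sum to more than $d/2$. We construct a single estimator of $\beta$ which is efficient for every stationary ergodic error process in which one error, given all the others, has finite Fisher information. No moments, mixing rates or time series model are assumed. A local asymptotic normality theorem shows that knowing the law of the errors would not help. When the information is infinite, the estimator converges faster than $n^{-1/2}$. The limits are not claimed to be uniform in the error law.

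Cuzick (1992) proved that $\beta$ can be estimated efficiently without knowing the error density. His errors are iid with finite variance and finite Fisher information, $T$ is scalar with a density bounded away from zero, and $g$ and $E(X\mid T=t)$ have two continuous derivatives. The iid theory was developed further by Schick (1993), by Bhattacharya and Zhao (1997), who need no error variance, by Forrester, Hooper, Peng and Schick (2003) and, for additive $g$, by Yu, Mammen and Park (2011).

For dependent errors, the results known to us are of two kinds. Schick (1996, 1999) obtains efficiency in the partly linear model when the errors follow an autoregressive or ARMA model, so that a finite-dimensional filter recovers iid innovations. In linear regression, Hannan (1963) and Hidalgo and Robinson (2002) adapt to an unknown spectrum. Their target is the variance of generalized least squares, which in general exceeds the information bound when the errors are not Gaussian.

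Here the whole joint law of the errors is unknown, and only stationarity and ergodicity are assumed of it. We find the information bound and attain it. Cuzick's theorem is the special case of independent errors, and in that case we also dispense with his conditions on moments and on the law of $T$, and with most of his smoothness.

## 1. Statement of the results

We observe $(y_i,x_i,t_i)$ satisfying

$$y_i=x_i'\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

For $\alpha>0$, let $C^\alpha$ consist of the functions on $[0,1]^d$ whose derivatives of order $\lceil\alpha\rceil-1$ exist and are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$. Let $C^0$ consist of the bounded measurable functions. We assume the following.

(i) The $(x_i,t_i)$ are iid copies of $(X,T)$ and are independent of the error sequence. Here $X\in\mathbb R^p$ is bounded and $T$ has any law on $[0,1]^d$. With $w(t)=E(X\mid T=t)$ and $r_i=x_i-w(t_i)$, the matrix $\Sigma=Er_1r_1'$ is nonsingular.

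(ii) $g\in C^{\alpha_g}$ and the coordinates of $w$ lie in $C^{\alpha_w}$, where $\alpha_g>0$, $\alpha_w\ge0$ and $\alpha_g+\alpha_w>d/2$.

(iii) $\lim_{R\to\infty}\sup_n n^{-1}\sum_{i=1}^nP(|\varepsilon_i|>R)=0$.

Condition (iii) holds for every stationary process.

For a stationary process $\varepsilon=(\varepsilon_i)_{i\in\mathbb Z}$, we define information by the variational formula which Huber (1964) used for a single variable. Call $\psi$ a *test function* if it depends on finitely many coordinates and is bounded with bounded continuous gradient. Write $\partial_i$ for the derivative in coordinate $i$, and put

$$J=\sup_\psi\{2E\,\partial_0\psi(\varepsilon)-E\psi^2(\varepsilon)\}\in(0,\infty]. \tag{2}$$

If $J<\infty$, rescaling $\psi$ gives $|E\partial_0\psi|\le (JE\psi^2)^{1/2}$. Test functions are dense in $L_2$ of the process. By the Riesz theorem there are therefore unique square integrable functions $\varphi_i$ of $\varepsilon$ such that

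$$E\,\partial_i\psi(\varepsilon)=E\,\psi(\varepsilon)\varphi_i\quad\text{for every test function }\psi. \tag{3}$$

They are the shifts of $\varphi_0$, and $E\varphi_i^2=J$. Thus $\varphi_i$ is the location score of $\varepsilon_i$ given both its past and its future. For iid errors with density $f$, it equals $-(f'/f)(\varepsilon_i)$ and $J$ is the usual Fisher information.

To define the estimator, put

$$N=\lfloor n^{1/2}\rfloor,\qquad \nu=n-N,\qquad m=\lceil\log n\rceil,\qquad \kappa=2^{-\lceil\sqrt{\log n}\,\rceil}.$$

Let $h=2^{-j}$, where $j$ is the largest integer with $2^{jd}\le\kappa n$. Partition $[0,1]^d$ into *coarse* dyadic cubes of side $\kappa$, and also into *fine* dyadic cubes of side $h$. For large $n$, each fine cube lies in a coarse one.

The first $N$ observations give preliminary estimates. Form the bounded responses

$$y_i^*=\frac{\sin(\kappa y_i)}{\kappa\hat c},\qquad \hat c=N^{-1}\sum_{i\le N}\cos(\kappa y_i).$$

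Fit $x_i'\tilde\beta+\text{constant}+\tilde g(t_i)$ to them by least squares. Here $\tilde g$ is constant on each coarse cube, vanishes on cubes containing none of $t_1,\dots,t_N$, and satisfies $\sum_{i\le N}\tilde g(t_i)=0$.

The other observations are indexed by $S=\{N+1,\dots,n\}$, and "ave" denotes an average over $i\in S$. Let $Q$ be the orthogonal projection of $\mathbb R^S$ onto the vectors $(P(t_i))_{i\in S}$, where $P$ is a polynomial of degree at most $m$ on each fine cube. Applying $Q$ to each coordinate of the $x_i$, set

$$u_i=\{(I-Q)x\}_i,\qquad \hat\Sigma=\operatorname{ave}u_iu_i',\qquad e_i(b)=y_i-x_i'b-\tilde g(t_i).$$

For $v\in\mathbb R^S$, let $v^{[i]}=(v_{i+l})_{|l|\le m}$ be the window about $i$, with indices read cyclically in $S$.

Fix a list $B_1,B_2,\dots$ of all the functions $\cos(\sum_l\omega_lz_l)$ and $\sin(\sum_l\omega_lz_l)$ with rational, finitely supported $\omega$. Insert copies of the zero function so that $B_j$ has $\omega_l=0$ for $|l|>j$ and $\sum|\omega_l|\le j$. Write $B=(B_1,\dots,B_m)'$. Let $\hat\Gamma$ be the empirical covariance matrix, with divisor $\nu$, of the vectors $B(e(\tilde\beta)^{[i]})$. Put

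$$\hat\gamma=\operatorname{ave}\partial_0B(e(\tilde\beta)^{[i]}),\qquad \hat\theta=(\hat\Gamma+m^{-1}I)^{-1}\hat\gamma,\qquad \hat J=\hat\theta'\hat\gamma. \tag{4}$$

Up to an additive constant, $\hat\theta'B$ is our estimate of the score. Starting from $b_0=\tilde\beta$, iterate

$$b_{k+1}=b_k+(\hat J\hat\Sigma)^{-1}M(b_k),\qquad M(b)=\operatorname{ave}u_i\,\hat\theta'B(e(b)^{[i]}), \tag{5}$$

and let $\hat\beta=b_m$. If some step is undefined, put $\hat\beta=0$. The construction uses neither the exponents in (ii) nor any information about the errors.

**THEOREM 1.** *Assume the model* (1) *and conditions* (i)–(iii).

(a) *Without further assumptions on the errors, $n^{1/2}(\hat\beta-\beta)=O_p(1)$, and for every $c>0$,*

$$\limsup_{n\to\infty} P\{n\hat J(\hat\beta-\beta)'\hat\Sigma(\hat\beta-\beta)\ge c\}\le P(\chi_p^2\ge c).$$

(b) *If the errors are stationary and ergodic and $J<\infty$, then $\hat J\to J$ in probability and*

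$$n^{1/2}(\hat\beta-\beta)=(J\Sigma)^{-1}n^{-1/2}\sum_{i=1}^nr_i\varphi_i+o_p(1)\ \to_d\ N\big(0,(J\Sigma)^{-1}\big). \tag{6}$$

(c) *If the errors are stationary and ergodic and $J=\infty$, then $\hat J\to\infty$ and $n^{1/2}(\hat\beta-\beta)\to0$ in probability.*

To state the lower bound, let $\mathcal H$ be the space of functions $z(x,t)=x'a+\lambda(t)$ with $a\in\mathbb R^p$, $\lambda$ a polynomial and $Ez(X,T)=0$. Let $P_{n,z}$ be the law of the data when $(\beta,g)$ is replaced by

$$\beta_{n,z}=\beta+n^{-1/2}a,\qquad g_{n,z}=g+n^{-1/2}\lambda.$$

The laws of the covariates and of the errors are held fixed, so competing estimators may depend on them.

**THEOREM 2.** *Assume* (i) *and* (ii), *and let the errors be stationary and ergodic with $J<\infty$. For $z\in\mathcal H$, write $z_i=z(x_i,t_i)$ and $\tau^2=Ez_1^2$. Under $P_{n,0}$,*

$$\log\frac{dP_{n,z}}{dP_{n,0}}=\Delta_n-\tfrac12\tau^2J+o_p(1),\qquad \Delta_n=n^{-1/2}\sum_{i=1}^nz_i\varphi_i\to_d N(0,\tau^2J). \tag{7}$$

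*Call $\beta_n^*$ regular if $n^{1/2}(\beta_n^*-\beta_{n,z})$ has the same limit law under $P_{n,z}$ for every $z\in\mathcal H$. The limit law of any regular estimator has $N(0,(J\Sigma)^{-1})$ as a convolution factor. The estimator $\hat\beta$ is regular, and hence efficient.*

**REMARKS.** (i) Restricting (2) to functions of $\varepsilon_0$ shows that $J$ is at least the Fisher information of the marginal law. So, for a given marginal, independent errors are the least favorable.

For a causal autoregression with coefficients $\rho_1,\dots,\rho_q$ and innovations with Fisher information $I_0$, one has $J=I_0(1+\sum\rho_j^2)$. For a Gaussian process with spectral density $s$, $1/J$ is the variance of the interpolation error, so Kolmogorov's formula gives $J=(2\pi)^{-2}\int_{-\pi}^{\pi}1/s$. Long memory is allowed. The same estimator attains all these bounds.

(ii) The gain need not be visible in the marginal law or in the spectrum. Let $U,V$ be independent and uniform on $[0,1]$, let $\rho$ be irrational, and let $\varepsilon_i$ be the standard normal quantile of $U+iV+i(i-1)\rho$ modulo 1. This process comes from an ergodic skew shift, and its terms are pairwise independent $N(0,1)$ variables. Three consecutive terms have no joint density, so $J=\infty$ by the first paragraph of Section 3.

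(iii) Several ingredients are borrowed.

- The empirical version of (2) is the score matching criterion of Cox (1985) and Hyvärinen (2005), used for regression with iid errors by Feng, Kao, Xu and Samworth (2024). Trigonometric estimates of scores go back to Beran (1974).
- The small preliminary subsample and the form of the update (5) follow Cuzick (1992).
- That a projection leaves only a product of two approximation errors is familiar from least squares [Donald and Newey (1994), Cattaneo, Jansson and Newey (2018)].
- That random regressors permit almost arbitrary noise is an idea of Goldenshluger and Polyak (1993).
- Passing from sliding windows on a fixed sequence to optimality for stationary sources parallels the denoising theory of Weissman, Ordentlich, Seroussi, Verdú and Weinberger (2005).

(iv) The ergodic theorem has no rate, so we cannot show directly that $\hat\Gamma$ and $\hat\gamma$ are close to their population values as the window grows. Instead we condition on the errors and take all rates from the randomness of the covariates. Ergodicity is needed to bound the fitted information from below, and (3) bounds it from above.

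This makes essential use of iid covariates, whereas the spectral methods cited above allow dependent regressors. The boundary case $\alpha_g+\alpha_w=d/2$ is not treated. The tuning constants were chosen for the proof, and we make no claim about small samples.

## 2. Proof of Theorem 1

Moving a constant from $g$ to the errors changes neither the data, nor (iii), nor $J$ and the $\varphi_i$. We therefore assume $Eg(T)=0$. Unmarked sums over $i$ run over $S$, and $C$ denotes constants not depending on $n$.

Call a sequence *negligible* if it is $O_p(\kappa^c)$ for some $c>0$. A negligible sequence stays negligible when multiplied by $m^C$, and $n^{-c}\kappa^{-C}$ is negligible for every $c>0$. Since $h<2(\kappa n)^{-1/d}$, condition (ii) makes $n^{1/2}h^{\alpha_g+\alpha_w}$ negligible. The bounds below for a single $B_j$ or a single lag are pathwise bounds or conditional second moment bounds, uniform in $j$ and the lag. They can thus be summed at the cost of a power of $m$.

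We may generate the second subsample by drawing an iid list of $\nu$ pairs and placing item $\pi(i)$ in position $i$, where $\pi$ is an independent uniform permutation. Let $\mathcal G$ be generated by the errors, the first subsample and the list. Given $\mathcal G$, each of

$$x_i,\qquad r_i,\qquad u_i,\qquad \tilde w_i=\{(I-Q)w\}_i,\qquad \delta_i=g(t_i)-\tilde g(t_i)$$

is a fixed function of $\pi(i)$. Since $Q$ is a projection which preserves constants, $\sum u_i=\sum\tilde w_i=0$ and $\operatorname{ave}|u_i|^2\le C$.

Define $\Gamma,\gamma,\theta,J_n$ as $\hat\Gamma,\hat\gamma,\hat\theta,\hat J$ were defined, but with the true errors in place of $e(\tilde\beta)$. Put

$$\psi_i=\theta'\{B(\varepsilon^{[i]})-\bar B\},\qquad \bar B=\operatorname{ave}B(\varepsilon^{[i]}).$$

These quantities depend on the errors alone, and

$$J_n=\max_\vartheta\{2\vartheta'\gamma-\vartheta'\Gamma\vartheta-m^{-1}|\vartheta|^2\}=\operatorname{ave}\psi_i^2+m^{-1}|\theta|^2. \tag{8}$$

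In particular, $|\psi_i|\le2mJ_n^{1/2}$. The inverse matrices defining $\theta$ and $\hat\theta$ have norm at most $m$, so $|\theta|$, $|\hat\theta|$ and $J_n$ are at most $m^C$.

By Lemma 1 below, $\tilde\beta-\beta$ and $\operatorname{ave}\delta_i^2$ are negligible. We have

$$e_i(b)=\varepsilon_i+\delta_i-x_i'(b-\beta),$$

and the first two derivatives of $B$ are bounded by $m^C$. It follows that $\hat\Gamma-\Gamma$, $\hat\gamma-\gamma$, $\hat\theta-\theta$ and $\hat J-J_n$ are negligible.

By (iii), for a small rational $\omega>0$ the event $\operatorname{ave}\cos(\omega\varepsilon_i)\ge\frac12$ has probability as near one as we wish, for all large $n$. On this event, using only the function $\sin(\omega z_0)$ in (8) gives $J_n\ge\omega^2/8$. Hence

$$1/J_n=O_p(1),\qquad \hat J/J_n\to1\ \text{ in probability}. \tag{9}$$

Next, $u-r=\tilde w-Qr$. Conditioning on the $t_i$ gives $E\|Qr\|^2\le C(m+1)^d\kappa n=o(n)$. Also, $E\operatorname{ave}|\tilde w_i|^2$ is at most the mean squared distance from $w(T)$ to its conditional mean given the fine cube containing $T$. This tends to zero by martingale convergence. Thus

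$$\operatorname{ave}|u_i-r_i|^2\to0,\qquad \hat\Sigma\to\Sigma\ \text{ in probability}. \tag{10}$$

We shall establish the following facts about $M$ and its Jacobian matrix $\dot M$:

$$\nu^{1/2}M(\beta)=\nu^{-1/2}\sum r_i\psi_i+o_p(J_n^{1/2}), \tag{11}$$

$$\sup_{|b-\beta|\le\kappa^c}\|\dot M(b)+\hat J\hat\Sigma\|\ \text{ is negligible for every }c>0. \tag{12}$$

**The theorem follows from (11) and (12).** Choose $c>0$ so that $|\tilde\beta-\beta|\le\kappa^c$ with probability tending to one. Put

$$D=(\hat J\hat\Sigma)^{-1}M(\beta),\qquad Z_n=(\nu J_n)^{-1/2}\sum r_i\psi_i,\qquad V_n=J_n^{-1}\operatorname{ave}\psi_i^2\le1.$$

Given the errors, $Z_n$ has mean zero and covariance $V_n\Sigma$. By (9)–(11), $(\nu J_n)^{1/2}D=\Sigma^{-1}Z_n+o_p(1)$, and in particular $D=O_p(n^{-1/2})$.

By (12), there is a negligible $\eta_n$ such that

$$|b_{k+1}-\beta-D|\le\eta_n|b_k-\beta|\quad\text{whenever }|b_k-\beta|\le\kappa^c.$$

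With probability tending to one, $\eta_n\le e^{-1}$ and $|D|\le\kappa^c/2$. All iterates then stay in this ball, and $|b_k-\beta|\le2|D|+e^{-k}$ by induction. So $|\hat\beta-\beta-D|\le2\eta_n|D|+n^{-1}$, which gives

$$(nJ_n)^{1/2}(\hat\beta-\beta)=\Sigma^{-1}Z_n+o_p(1). \tag{13}$$

Given the errors, the summands of $Z_n$ are independent, centered and bounded by $Cm\nu^{-1/2}$. The conditional characteristic function of $Z_n$ at $a$ is therefore $\exp(-V_na'\Sigma a/2)+o(1)$. Every subsequential limit of $Z_n$ thus has the form $V^{1/2}G$, with $G\sim N(0,\Sigma)$ independent of $V\in[0,1]$. Together with (9), (10) and (13), this proves (a).

For stationary ergodic errors, Lemma 3 gives $J_n\to J$ in probability. This proves (c). If $J<\infty$, the same lemma gives

$$E\Big|\nu^{-1/2}\sum r_i(\psi_i-\varphi_i)\Big|^2=\operatorname{tr}(\Sigma)\,E\operatorname{ave}(\psi_i-\varphi_i)^2\to0.$$

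The terms with $i\le N$ contribute $O_p((N/n)^{1/2})$ to (6), so the expansion in (6) follows from (13). By the ergodic theorem, $n^{-1}\sum_{i\le n}\varphi_i^2\to J$, and hence $\max_{i\le n}\varphi_i^2/n\to0$, almost surely. Lindeberg's theorem, applied conditionally on the errors, completes the proof of (b).

**Proof of (11).** Let $\omega$ be the frequency of one of $B_1,\dots,B_m$, and set

$$\chi(z)=\exp\Big(\mathrm i\sum_l\omega_lz_l\Big),\qquad \zeta_i=\chi((\varepsilon+\delta)^{[i]})-\chi(\varepsilon^{[i]}).$$

Then $|\zeta_i|\le\sum_l|\omega_l||\delta_{i+l}|$. We first show that

$$\nu^{-1/2}\sum u_i\zeta_i\quad\text{is negligible}. \tag{14}$$

Write $u=(I-Q)r+\tilde w$. Condition on the errors, the first subsample and all the $t_i$. Then $\zeta$ and $Q$ are fixed, while the $r_i$ are independent, centered and bounded. The contribution of $(I-Q)r$ to (14) therefore has conditional second moment at most $C\operatorname{ave}|\zeta_i|^2\le Cm^2\operatorname{ave}\delta_i^2$, which is negligible.

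For the contribution of $\tilde w$, condition on $\mathcal G$, and use the subscript $a$ for items of the list. Given also $\pi(i)=a$, the other $2m$ items in the window about $i$ form a uniform ordered sample conditioned to avoid $a$. Avoiding $a$ has probability $1-2m/\nu$. The conditional mean of $\prod_{l\ne0}\exp(\mathrm i\omega_l\delta_{i+l})$ is therefore $A+O(m/\nu)$, where $|A|\le1$ and $A$ does not depend on $a$. Using $\sum_a\tilde w_a=0$ and $\sum_a|\tilde w_a|\le C\nu$, we obtain

$$\Big|E\Big(\sum\tilde w_i\zeta_i\,\Big|\,\mathcal G\Big)\Big|\le\Big|\sum_a\tilde w_a e^{\mathrm i\omega_0\delta_a}\Big|+Cm\le\|\tilde w\|\,\|(I-Q)e^{\mathrm i\omega_0\delta}\|+Cm.$$

On a fine cube $\tilde g$ is constant, so $e^{\mathrm i\omega_0(g-\tilde g)}$ is a unimodular multiple of $e^{\mathrm i\omega_0g}$. The latter has $C^{\alpha_g}$ norm at most $m^C$. Taylor approximation on each cube gives, for large $n$,

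$$\|(I-Q)e^{\mathrm i\omega_0\delta}\|\le m^C\nu^{1/2}h^{\alpha_g},\qquad \|\tilde w\|\le C\nu^{1/2}h^{\alpha_w}.$$

The second bound is trivial if $\alpha_w=0$. So the conditional mean of $\nu^{-1/2}\sum\tilde w_i\zeta_i$ is at most $m^C\nu^{1/2}h^{\alpha_g+\alpha_w}+Cm\nu^{-1/2}$ in modulus, which is negligible.

By Lemma 2, its conditional variance is at most

$$Cm^4\max_{|l|\le m}E\big(|\tilde w_i|^2\delta_{i+l}^2\mid\mathcal G\big).$$

For $l\ne0$, the expectation is at most $\|\tilde w\|^2\|\delta\|^2/\{\nu(\nu-1)\}\le C\operatorname{ave}\delta_i^2$. For $l=0$, note that $Q$ acts separately on each fine cube. The sum of $|\tilde w_a|^2$ over a cube is thus at most $C$ times the number of items in it. Since $\delta$ varies by at most $Ch^{\alpha_g\wedge1}$ within a cube,

$$\operatorname{ave}|\tilde w_i|^2\delta_i^2\le C\big(\operatorname{ave}\delta_i^2+h^{2(\alpha_g\wedge1)}\big).$$

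Both bounds are negligible, and (14) is proved.

Given $\mathcal G$, each sum $\nu^{-1/2}\sum u_iB_j(\varepsilon^{[i]})$ has mean zero, and it has bounded variance by Lemma 2 with $k=1$. Combine this with (14), $|\hat\theta|\le m^C$, the negligibility of $\hat\theta-\theta$ and $\sum u_i=0$. We find that

$$\nu^{1/2}M(\beta)-\nu^{-1/2}\sum u_i\psi_i$$

is negligible, and hence $o_p(J_n^{1/2})$ by (9).

Finally, since $\sum\psi_i=0$, the sum $\nu^{-1/2}\sum(u_i-r_i)\psi_i$ has mean zero given $\mathcal G$. By Lemma 2 with $k=1$ and (8), its conditional variance is at most $4J_n\operatorname{ave}|u_i-r_i|^2$. In view of (10), this proves (11).

**Proof of (12).** Differentiation gives

$$-\dot M(b)=\sum_{j\le m}\hat\theta_j\sum_{|l|\le m}\operatorname{ave}u_ix_{i+l}'\,\partial_lB_j(e(b)^{[i]}).$$

By the Cauchy–Schwarz inequality, replacing $e(b)$ by $\varepsilon$ changes this by at most $m^C\{(\operatorname{ave}\delta_i^2)^{1/2}+|b-\beta|\}$. This is negligible uniformly on the ball in (12).

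After the replacement, the factors $\partial_lB_j(\varepsilon^{[i]})$ are $\mathcal G$-measurable and bounded by $m$. By Lemma 2, each average has conditional variance at most $Cm^4/\nu$. Since $\operatorname{ave}u_ix_i'=\hat\Sigma$ and $\sum u_i=0$,

$$E(u_ix_i'\mid\mathcal G)=\hat\Sigma,\qquad E(u_ix_{i+l}'\mid\mathcal G)=-\hat\Sigma/(\nu-1)\quad(l\ne0).$$

Up to negligible terms, $-\dot M(b)$ therefore equals $(\hat\theta'\gamma)\hat\Sigma$, and hence $\hat J\hat\Sigma$. This proves (12).

It remains to prove the three lemmas.

**LEMMA 1.** *Under* (i)–(iii), *with $Eg(T)=0$, both $\tilde\beta-\beta$ and $\operatorname{ave}\delta_i^2$ are negligible.*

**PROOF.** In this proof, vectors, sums and bars refer to the first subsample. Put

$$\mu_i=x_i'\beta+g(t_i),\qquad s_i=\kappa^{-1}\sin(\kappa\varepsilon_i),\qquad c_i=\cos(\kappa\varepsilon_i).$$

The $\mu_i$ are bounded. Hence $\hat c=\bar c+O(\kappa)$, and $\kappa^{-1}\sin(\kappa y_i)=s_i+c_i\mu_i+O(\kappa)$ uniformly in $i$. By (iii), $\bar c\to1$ in probability. Thus, uniformly in $i$,

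$$y_i^*=\bar s/\hat c+\mu_i+\xi_i/\hat c+O_p(\kappa),\qquad \xi_i=(s_i-\bar s)+(c_i-\bar c)\mu_i. \tag{15}$$

We have $|\xi_i|\le C/\kappa$. For any function $F$ bounded by one, the terms $F(x_i,t_i)\xi_i$ are independent given the errors, and their conditional means sum to zero. Therefore

$$E\Big|N^{-1}\sum F(x_i,t_i)\xi_i\Big|\le C\kappa^{-1}N^{-1/2}. \tag{16}$$

In particular, $N^{-1}\sum x_i\xi_i$ is negligible.

Let $Q_0$ be the projection which averages within coarse cubes. Apply (16) to the indicators of the $\kappa^{-d}$ cubes, and bound each cube average of $\xi$ by $C/\kappa$. This gives $N^{-1}\|Q_0\xi\|^2=O_p(\kappa^{-d-2}N^{-1/2})$, which is negligible. The entries of $(I-Q_0)g$ are $O(\kappa^{\alpha_g\wedge1})$. If $\mathbf X$ is the matrix with rows $x_i'$, the argument for (10) gives $N^{-1}\mathbf X'(I-Q_0)\mathbf X\to\Sigma$ in probability. Substituting (15) into

$$\tilde\beta=\{\mathbf X'(I-Q_0)\mathbf X\}^{-1}\mathbf X'(I-Q_0)y^*$$

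now shows that $\tilde\beta-\beta$ is negligible.

The vector $(\tilde g(t_i))$ is $Q_0(y^*-\mathbf X\tilde\beta)$ minus its mean, and $N^{-1}\sum g(t_i)=O_p(N^{-1/2})$. The same bounds therefore show that $N^{-1}\sum\{\tilde g(t_i)-g(t_i)\}^2$ is negligible.

To pass to the law $P_T$ of $T$, call a coarse cube heavy if its probability is at least $N^{-1/4}$. By Chebyshev's inequality, outside an event of probability $O(\kappa^{-d}N^{-3/4})$, every heavy cube contains at least half its expected number of points. The other cubes have total probability at most $\kappa^{-d}N^{-1/4}$, and $\sup|\tilde g|=O_p(1/\kappa)$. With probability tending to one, then,

$$\int(\tilde g-g)^2\,dP_T\le\frac CN\sum\{\tilde g(t_i)-g(t_i)\}^2+C\kappa^{2(\alpha_g\wedge1)}+O_p(\kappa^{-d-2}N^{-1/4}).$$

The right side is negligible. The left side is the conditional mean of $\operatorname{ave}\delta_i^2$ given the first subsample, so Markov's inequality finishes the proof. □

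**LEMMA 2.** *Place $\nu$ items in uniformly random order around a circle, and let $k^2\le\nu/2$. For each of the $\nu$ arcs of $k$ consecutive positions, let $F_i$ be a function of the ordered items in that arc, with values in a Euclidean space. The function may depend on the arc. Then*

$$E\Big|\sum(F_i-EF_i)\Big|^2\le4k^2\sum E|F_i|^2.$$

**PROOF.** We may take the $F_i$ real and centered. Write $\sigma_i^2=EF_i^2$. Each arc meets fewer than $2k$ arcs, so overlapping pairs contribute at most $2k\sum\sigma_i^2$.

The contents of two disjoint arcs are distributed as two independent uniform ordered $k$-samples $A,A^*$, conditioned to have no item in common. Let $H$ be the event that they do have one. Its conditional probability given either sample is a constant $\rho\le k^2/\nu\le\frac12$. Since $EF_i(A)F_j(A^*)=0$, the Cauchy–Schwarz inequality gives

$$|\operatorname{Cov}(F_i,F_j)|=\frac{|E\,F_i(A)F_j(A^*)1_H|}{1-\rho}\le\frac{\rho\,\sigma_i\sigma_j}{1-\rho}\le\frac{2k^2}{\nu}\sigma_i\sigma_j.$$

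Disjoint pairs therefore contribute at most $2k^2\sum\sigma_i^2$. □

**LEMMA 3.** *If the errors are stationary and ergodic, then $J_n\to J$ in probability. If also $J<\infty$, then $E\operatorname{ave}(\psi_i-\varphi_i)^2\to0$.*

**PROOF.** The supremum in (2) is unchanged if $\psi$ is restricted to finite linear combinations of the $B_j$. To see this, multiply a test function by a smooth cutoff on a large scale, extend it with period $2\pi L$ in each coordinate for a large integer $L$, and take a Fejér mean of high order. At each step the function and its gradient are approximated boundedly and pointwise, so both expectations in (2) are approximated.

Fix such a combination $\psi$ and insert its coefficients in (8). The penalty tends to zero, and only a bounded number of terms are affected by the cyclic convention. By the ergodic theorem,

$$J_n\ge2E\partial_0\psi-\operatorname{Var}\psi+o_p(1)\ge2E\partial_0\psi-E\psi^2+o_p(1).$$

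Consequently

$$P(J_n>c)\to1\quad\text{for every }c<J. \tag{17}$$

This settles the case $J=\infty$.

Let $J<\infty$. For fixed $n$, the quantity $\psi_i$ is itself a test function of the errors, when its dependence through $\theta$ and $\bar B$ is included. The variable $\varepsilon_i$ occurs in only $2m+1$ of the $\nu$ windows. So the derivatives of $\bar B$, $\Gamma$ and $\gamma$ with respect to $\varepsilon_i$ are uniformly $O(m^C/\nu)$. The same holds for $\theta$, because $\|(\Gamma+m^{-1}I)^{-1}\|\le m$. Thus

$$\frac{\partial\psi_i}{\partial\varepsilon_i}=\theta'\partial_0B(\varepsilon^{[i]})+O(m^C/\nu).$$

Average over $i$, take expectations and apply (3). This yields

$$E\operatorname{ave}\psi_i\varphi_i=E\theta'\gamma+o(1)=EJ_n+o(1).$$

Since $\operatorname{ave}\psi_i^2\le J_n$,

$$0\le E\operatorname{ave}(\psi_i-\varphi_i)^2\le J-EJ_n+o(1). \tag{18}$$

By (17) and $J_n\ge0$, we have $E(J-J_n)^+\to0$. Hence (18) gives both $E\operatorname{ave}(\psi_i-\varphi_i)^2\to0$ and $EJ_n\to J$. It follows that $E|J_n-J|\to0$. □

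## 3. Proof of Theorem 2

Put $\varphi_{ni}=E(\varphi_i\mid\varepsilon_1,\dots,\varepsilon_n)$. By (3), the $i$th distributional derivative of the law of $(\varepsilon_1,\dots,\varepsilon_n)$ is that law multiplied by $-\varphi_{ni}$. A finite measure on $\mathbb R^n$ whose first distributional derivatives are all finite measures is absolutely continuous [see Bogachev (2010)]. The law therefore has a density $f_n$, with weak derivatives $-\varphi_{ni}f_n$. Applying the chain rule to $(f_n+c)^{1/2}-c^{1/2}$ and letting $c\downarrow0$ shows that $f_n^{1/2}$ has the square integrable weak derivatives $-\frac12\varphi_{ni}f_n^{1/2}$.

Fix $z\in\mathcal H$ and let $\mathbf z=n^{-1/2}(z_1,\dots,z_n)$. Regard the data as the covariates together with the vector $v=(y_i-x_i'\beta-g(t_i))_{i\le n}$. Take as dominating measure the product of the law of the covariates and Lebesgue measure. The root density of $P_{n,sz}$, for $0\le s\le1$, is then $q_s=f_n^{1/2}(v-s\mathbf z)$. It is continuously differentiable in $L_2$, with

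$$\dot q_s=\tfrac12U(v-s\mathbf z)\,q_s,\qquad U(v)=n^{-1/2}\sum_{i=1}^nz_i\varphi_{ni}(v). \tag{19}$$

We solve this differential equation approximately.

Given $0<\eta<1$, choose a finite combination $\psi$ of the $B_j$ with $E(\psi-\varphi_0)^2\le\eta^2$. Suppose that it depends on the coordinates $|l|\le k$, and put

$$W(v)=n^{-1/2}\sum_{k<i\le n-k}z_i\,\psi(v_{i-k},\dots,v_{i+k}).$$

The $z_i$ are iid, centered and independent of the errors. With Jensen's inequality for the first bound, this gives

$$E\{U(\varepsilon)-W(\varepsilon)\}^2\le\tau^2\eta^2+o(1),\qquad E\{\Delta_n-W(\varepsilon)\}^2\le\tau^2\eta^2+o(1). \tag{20}$$

By Taylor's theorem, uniformly in $s\in[0,1]$,

$$W(\varepsilon+s\mathbf z)-W(\varepsilon)=\frac sn\sum_{k<i\le n-k}\ \sum_{|l|\le k}z_iz_{i+l}\,\partial_l\psi(\varepsilon_{i-k},\dots,\varepsilon_{i+k})+O(n^{-1/2}).$$

Given the errors, the main term has variance $O(1/n)$, and only $l=0$ contributes to its mean. By the ergodic theorem it converges in $L_2$ to $s\tau^2E\partial_0\psi$. Moreover, $|E\partial_0\psi-J|\le\eta J^{1/2}$ by (3). Under $P_{n,sz}$ we have $v=\varepsilon+s\mathbf z$, so (19) and (20) give

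$$\sup_{0\le s\le1}\big\|\dot q_s-\tfrac12\{W(v)-s\tau^2J\}q_s\big\|_2\le C\eta+o(1),$$

where $C$ does not depend on $\eta$.

For $R>0$, introduce the bounded integrating factor

$$G_s=\exp\{-sW(v)/2+s^2\tau^2J/4\}\,1\{|W(v)|\le R\}.$$

The derivative of $G_sq_s$ has $L_2$ norm at most $Ce^{R/2}(\eta+o(1))$. Integrate over $s\in[0,1]$ and restrict to $\{q_0>0\}$. With $L_n=q_1^2/q_0^2$, the likelihood ratio, we get

$$E_{n,0}\Big[1\{|W|\le R\}\big(L_n^{1/2}e^{-W/2+\tau^2J/4}-1\big)^2\Big]\le Ce^R(\eta+o(1))^2.$$

Also $P_{n,0}(|W|>R)\le C/R^2$. Use the second bound in (20), and let first $n\to\infty$, then $\eta\to0$, then $R\to\infty$. This proves the expansion in (7). The limit law of $\Delta_n$ follows from the conditional Lindeberg argument used for (6).

We now use the convolution theorem in the following form [van der Vaart and Wellner (1996), Theorem 3.11.2]. Suppose that experiments indexed by a linear subspace of a Hilbert space have log likelihood ratios $\Delta_{n,z}-\frac12\|z\|^2+o_p(1)$, where the $\Delta_{n,z}$ are jointly asymptotically centered normal with covariances given by the inner product. Suppose also that the local parameter is a continuous linear map into $\mathbb R^p$. Then the limit law of a regular estimator has a centered normal convolution factor. Its covariance is the Gram matrix of the representers, in the closure of the subspace, of the coordinates of that map.

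Since $\Delta_n$ is linear in $z$, (7) verifies the first hypothesis for $\mathcal H$ with the inner product $\langle z,z^*\rangle=J\,Ez(X,T)z^*(X,T)$. The local parameter is

$$a=\Sigma^{-1}E(r_1z_1).$$

Its coordinates are represented by those of $(J\Sigma)^{-1}\{x-w(t)\}$. These lie in the closure of $\mathcal H$, because $w$ can be approximated in $L_2(P_T)$ by polynomials with the same mean. Their Gram matrix is $(J\Sigma)^{-1}$, which proves the convolution assertion.

Finally, under $P_{n,0}$ the linear term in (6) and $\Delta_n$ are jointly asymptotically normal, with cross covariance $(J\Sigma)^{-1}JE(r_1z_1)=a$. By Le Cam's third lemma, $n^{1/2}(\hat\beta-\beta)\to_d N(a,(J\Sigma)^{-1})$ under $P_{n,z}$. Hence $\hat\beta$ is regular. □
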